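# Minimal Order of Rate-Optimal Interval Observers for Generic Stable State-Affine Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many states an interval observer needs for its intervals to shrink as fast as the true uncertainty. The plant is affine in its $m$ unmeasured variables. Their coefficient matrix depends on the output, is uniformly stable for all outputs, and satisfies a generic Lie rank condition. The plant has a known additive input, and unknown disturbances act on each measured equation and only there. Among all observers whose state depends continuously on the data, the minimal order is exactly $m+dm-d(d-1)/2$, where $d$ is a dominance index of the plant. Every observer of smaller order loses a fixed amount of exponential rate along some bounded trajectory. In particular, the usual order $2m$ suffices if and only if the unmeasured dynamics preserve a proper cone. Otherwise at least $3m-1$ states are needed.

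## 1 Introduction

Interval observers enclose the unmeasured variables of a plant between two frames at every instant [1]. The basic design uses two copies of the plant and requires a Metzler error matrix. Bundles of observers give tighter frames at the price of a growing dimension [2]. Ito [3] showed that Metzler gains can instead be mixed row by row. The frames then approach the state at the highest velocity those gains permit, while the dimension stays fixed.

Without the Metzler property, the known remedies are of two kinds. Coordinate changes [4,5] keep the dimension, but suitable ones exist only for special time-varying plants. Ellipsoids [6,7] and dynamic transformations [8] apply more broadly, but they propagate a matrix, so their order is quadratic. Realizations of the tightest estimator for a fixed gain are studied in [9]. These works leave open whether some nonlinear mechanism in the spirit of [3] can always reach full speed with two states per unmeasured variable, and how many states a given plant requires.

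This paper answers both questions for generic, uniformly stable plants of the form used in [3]. The setting has a known additive input, and disturbances that act only on the measured equations and prevent them from revealing small errors. The competing observers may be nonlinear and time-varying, and need only depend continuously on the data. The minimal order is
$$
N=m+dm-\frac{d(d-1)}2, \tag{1}
$$
where $d\in\{1,\dots,m\}$ is determined by the plant. The case $d=1$ gives $2m$, the order of a pair of frames, and occurs exactly for monotone dynamics. The case $d=m$ gives $m(m+3)/2$, the number of parameters of an ellipsoid. Every value of $d$ occurs on an open set of plants.

The observer attaining (1) propagates an ellipsoid of rank $d$, much as reduced Riccati equations do for point estimation [10]. The main contribution is the matching lower bound for each individual plant. The index $d$ is related to domination [11,12] and to the flag type of a matrix semigroup [13], and Lemma 2 is an elementary version of facts from the latter theory. Topological bounds for continuous encodings are familiar from nonlinear approximation [14], and splicing inputs that lead to the same state is classical in automata theory.

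*Notation:* The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $\Phi|_E$ is the restriction of a matrix to a subspace $E$. Vector inequalities are componentwise. A cone is proper if it is closed, convex and pointed and has nonempty interior. The letter $c$ denotes positive constants that may change from line to line.

## 2 An Interval Observer of Minimal Order

Consider the plant
$$
\begin{aligned}
\dot y&=H(y)\xi+\beta_1(y,u)+v_1+\delta_1,\\
\dot\xi&=F(y)\xi+\beta_2(y,u)+v_2+\delta_2,
\end{aligned}\tag{2}
$$
where $y\in\mathbb R^p$ is measured and $\xi\in\mathbb R^m$ is not. The functions $F,H,\beta$ are locally Lipschitz, and $F,H$ are bounded. The inputs $u$ and $v$ are known and piecewise continuous. The disturbance satisfies $-\Delta(t)\le\delta(t)\le\Delta(t)$ for a given piecewise continuous $\Delta=(\Delta_1,\Delta_2)$. The initial value $\xi(0)$ lies in a given box with nonempty interior and center $\xi_c$.

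This is the plant of [3] with $C=[I\ \ 0]$. The terms linear in $y$ have been moved into $\beta$, and the disturbance interval has been written as $[v-\Delta,v+\Delta]$. The signal $(y,u,v)$ is called the *data*.

**Definition 1.** A *framer* is a system with state $z(t)$ in a metric space $Z$ and the following properties.

1. The state $z(0)$ is determined by $y(0)$ and the initial box.
2. For $s\le t$, the state $z(t)$ is a function of $t$, $s$, $z(s)$ and the data on $[s,t]$. It is continuous in these data for the uniform norm.
3. Its outputs $\underline\xi(t),\overline\xi(t)$ are functions of $t$, $z(t)$ and the data at time $t$. They satisfy $\underline\xi\le\xi\le\overline\xi$ along every trajectory of (2).

Its *order* is the covering dimension of $Z$, and its *width* is $w=|\overline\xi-\underline\xi|$.

Locally Lipschitz differential equations on $\mathbb R^k$ or on a $k$-dimensional manifold have order $k$. They include the observer of [3]. Continuous reinitializations at prescribed times are also allowed. Some continuity is indispensable, since one real number can store the digits of many.

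For a piecewise continuous signal $\omega$ in $\mathbb R^p$, let $\Phi_\omega(t,s)$ be the transition matrix of $\dot e=F(\omega(t))e$. Write $\Phi=\Phi_y$ along a plant trajectory. The matrices $\Phi_\omega(t,0)$, $t\ge0$, form a semigroup $\mathcal S$.

**Assumption 1.** There are $M,\lambda>0$ such that $\|\Phi_\omega(t,s)\|\le Me^{-\lambda(t-s)}$ for all $\omega$ and all $t\ge s$.

**Assumption 2.** The pairs $(F(\omega),1)$, $\omega\in\mathbb R^p$, generate the Lie algebra $\mathfrak{gl}(m)\times\mathbb R$.

**Assumption 3.** $\Delta_2\equiv0$. Moreover, either $H\equiv0$, or every component of $\Delta_1(t)$ is bounded below by a constant $\Delta_0>0$.

For $C=[I\ \ 0]$, the hypotheses of [3] imply Assumption 1 and also make $F$ Metzler. Assumption 2 holds on an open and dense set of functions $F$ in the uniform norm. Indeed, it holds if two values of $F$ have different traces and their traceless parts generate $\mathfrak{sl}(m)$, which is true of generic pairs [15]. The constant $\Delta_0$ may be arbitrarily small.

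**Definition 2.** A subspace $E\subset\mathbb R^m$ is *norming* if, for some $\kappa$,
$$
\|G\|\le\kappa\,\|G|_E\|\qquad\text{for all }G\in\mathcal S .
$$
The *dominance index* $d$ is the least dimension of a norming subspace.

Partition $F$ into blocks $F_{ij}$ of sizes $d$ and $m-d$, in a fixed basis provided by Lemma 2 below. The proposed observer is
$$
\begin{aligned}
\dot{\hat\xi}&=F(y)\hat\xi+\beta_2(y,u)+v_2, &\hat\xi(0)&=\xi_c,\\
\dot L&=F_{21}+F_{22}L-L(F_{11}+F_{12}L), &L(0)&=L_0,\\
\dot R&=(F_{11}+F_{12}L)R+R(F_{11}+F_{12}L)^T, &R(0)&=I,
\end{aligned}\tag{3}
$$
with the frames
$$
\overline\xi_i,\ \underline\xi_i=\hat\xi_i\pm\Big(\kappa_0\sqrt{\operatorname{tr}\big((I+L^TL)R\big)}+r(t)\Big),
\qquad r(t)=M\int_0^te^{-\lambda(t-s)}|\Delta_2(s)|\,ds. \tag{4}
$$
Here $L$ is $(m-d)\times d$ and $R$ is symmetric $d\times d$, so (3) has the $N$ states counted in (1). The function $r$ is known in advance. It costs one more state if $\Delta_2$ is supplied online.

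A framer is called *rate-optimal* if there is a constant $c$ such that $w(t)\le c\|\Phi(t,0)\|$ along all trajectories.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $N$ be given by (1).*

*(i) For suitable $L_0$ and $\kappa_0$, system (3)–(4) is a framer of order $N$, and*
$$
w(t)\le c\|\Phi(t,0)\|+2\sqrt m\,r(t).
$$

*(ii) Suppose that Assumption 3 also holds. There is $\eta_0>0$, depending only on $F$, such that every framer of order less than $N$ admits a bounded plant trajectory, with bounded inputs, along which*
$$
\limsup_{t\to\infty}\frac{\ln w(t)}t\ \ge\ \limsup_{t\to\infty}\frac{\ln\|\Phi(t,0)\|}t+\eta_0 .
$$

*Consequently, under Assumptions 1–3, the minimal order of a rate-optimal framer is exactly $N$.*

Item (i) gives the three properties sought in [3]: enclosure, convergence when $\Delta_2\equiv0$, and an ultimate bound proportional to $\limsup|\Delta_2|$. Item (ii) shows that lower orders cannot even approach the optimal rate.

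**Remark 1.** Under Assumptions 1 and 3, $\|\Phi(t,0)\|$ is the right benchmark. Take a trajectory with $\xi(0)$ in the interior of the box and, if $H\not\equiv0$, with $\delta_1$ a fixed distance inside its bounds. For every small $e_0$, replace $\xi$ by $\xi+\Phi(t,0)e_0$ and $\delta_1$ by $\delta_1-H(y)\Phi(t,0)e_0$. This gives another admissible trajectory with the same data. Hence every guaranteed estimate, with any amount of memory, has $w(t)\ge c\|\Phi(t,0)\|$ along that trajectory.

## 3 The Idea and Proofs

### 3.1 The Idea: Errors That Cannot Be Remembered

The plant can be driven so that $d$ directions contract at one common rate and dominate the others. Near this regime, three things affect the future of the uncertainty: its center, the position of the dominant subspace, and its shape within that subspace. They account for $m$, $d(m-d)$ and $d(d+1)/2$ parameters, which add up to $N$.

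An observer with fewer states must confuse two data segments that differ substantially in one of these parameters. Its frames must then cover both possibilities. A suitable continuation turns each confusion into a gain of volume, and these gains accumulate exponentially.

### 3.2 A Transition Matrix with $d$ Equal Dominant Modes

This subsection uses only Assumption 2. A *loop* is a $C^1$ signal $\omega:[0,T]\to\mathbb R^p$ such that $\omega$ and $\dot\omega$ vanish at both ends. The transition matrices of loops form a semigroup $\mathcal S_0\subset\mathcal S$. It is dense in $\mathcal S$ because $F$ is bounded and continuous.

Call $G$ *regular* if all $G'$ near $G$ are transition matrices of loops that have a common duration and depend continuously on $G'$ in the $C^1$ norm. The set $\mathcal U$ of regular matrices is open. Concatenation gives $\mathcal S_0\mathcal U\cup\mathcal U\mathcal S_0\subset\mathcal U\subset\mathcal S_0$.

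**Lemma 1.** *The set $\mathcal U$ is nonempty.*

*Proof.* Krener's theorem [16] states the following. If a family of smooth vector fields on a $k$-dimensional manifold has full Lie rank at a point, then some composition of $k$ of their flows, started there, has rank $k$ as a function of the flow times, at some positive times.

Apply this on $GL(m)\times\mathbb R$, with $k=m^2+1$. There are $\omega_1,\dots,\omega_k$ such that
$$
(s_1,\dots,s_k)\mapsto\Big(e^{s_kF(\omega_k)}\cdots e^{s_1F(\omega_1)},\ \sum_i s_i\Big)
$$
has a nonsingular Jacobian at some point with all $s_i>0$. Join $0,\omega_1,\dots,\omega_k,0$ by fixed $C^1$ ramps with zero end velocities, and stay at $\omega_i$ for time $s_i$. Short ramps have transition matrices close to $I$, so the Jacobian remains nonsingular. Apply the inverse function theorem and fix the total duration. ∎

**Lemma 2.** *There is $g\in\mathcal U$ which, in a suitable basis, has the form*
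$$
g=\rho\begin{bmatrix}I_d&0\\0&\Gamma\end{bmatrix},\qquad\rho>0,\quad\|\Gamma\|<1 .
$$
*The second block is absent if $d=m$.*

*Proof.* The open set $\mathcal U$ contains a complex-diagonalizable matrix whose eigenvalues have arguments in $\pi\mathbb Q$. Taking a power and perturbing it gives $g_0\in\mathcal U$ with eigenvalues $\mu_1>\dots>\mu_m>0$. This settles $d=1$. Let $d\ge2$, and use a basis $e_1,\dots,e_m$ in which $g_0=\operatorname{diag}(\mu_i)$.

*Step 1: a matrix with zeros in its first row.* The subspace $E'=\operatorname{span}(e_1,\dots,e_{d-1})$ is not norming. Hence there are $\Phi_k\in\mathcal S_0$ with $\Phi_k/\|\Phi_k\|\to\Phi_\infty\ne0$ and $\Phi_\infty E'=0$. Choose $G\in\mathcal U$ with $e_1^TG\Phi_\infty\neq0$. The normalized first rows of $G\Phi_k$ converge to a unit row $\ell$ that annihilates $E'$.

Choose orthogonal matrices $O_k\to I$ such that $e_1^TG\Phi_kO_k$ is proportional to $\ell$. For large $k$ we have $O_kg_0\in\mathcal U$. Since $g_0E'=E'$, the matrix $h=G\Phi_kO_kg_0\in\mathcal U$ satisfies
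$$
h_{11}=\dots=h_{1,d-1}=0 .
$$
Perturb the other entries so that $h_{1d}\ne0$ and, for $2\le i\le d$, the minor with rows $2,\dots,i$ and columns $1,\dots,i-1$ is nonzero.

Now vary only the first $d$ entries of the first row. The leading principal minors $q_1,\dots,q_d$ are an invertible triangular linear function of those entries. Denote the resulting matrix by $h(q)$. Then $h=h(q^*)$, where $q^*=(0,\dots,0,q_d^*)$ and $q_d^*\ne0$.

*Step 2: placing the dominant eigenvalues.* Put $\Lambda_i=\mu_1\cdots\mu_i$ and $\mu=\Lambda_d^{1/d}$. Then $\Lambda_i>\mu^i$ for $1\le i<d$, and $\Lambda_i<\mu^i$ for $i>d$. Let
$$
s^m+\nu_1s^{m-1}+\dots+\nu_m
$$
be the characteristic polynomial of $\mu^{-k}g_0^kh(q)$. Every principal minor of $h(q)$ is affine in $q$. Expanding $\nu_i$ in principal minors gives, as $k\to\infty$,
$$
(-1)^i\nu_i=\Big(\frac{\Lambda_i}{\mu^i}\Big)^k\big(q_i+o(1)\big)\quad(i\le d),\qquad \nu_i=o(1)\quad(i>d).
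$$
Here $o(1)$ denotes an affine function whose coefficients tend to zero.

For large $k$, we may therefore use $\nu=(\nu_1,\dots,\nu_d)$ as the free variable. Then $q=(0,\dots,0,(-1)^d\nu_d)+o(1)$, and the polynomial is
$$
s^{m-d}(s^d+\nu_1s^{d-1}+\dots+\nu_d)+o(1).
$$
Put $\alpha=(-1)^dq_d^*\neq0$. The remainder of this polynomial modulo $s^d+\alpha$ is an affine function of $\nu$. Its limit as $k\to\infty$ is invertible, because $s$ is invertible modulo $s^d+\alpha$. The limit vanishes at $(0,\dots,0,\alpha)$. Hence, for large $k$, the remainder vanishes at a point $\nu^{(k)}\to(0,\dots,0,\alpha)$.

The corresponding $q$ tends to $q^*$, so $g_0^kh(q)\in\mathcal U$ for large $k$. The characteristic polynomial above is then $s^d+\alpha$ times a polynomial that tends to $s^{m-d}$. Thus the $2d$-th power of $g_0^kh(q)$ is a positive scalar on a $d$-dimensional invariant subspace, and its other eigenvalues have smaller modulus. A choice of basis gives $\|\Gamma\|<1$. ∎

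In the rest of Section 3, block matrices refer to this basis. The change of basis alters norms only by constant factors.

### 3.3 Proof of Item (i) of Theorem 1

Let the columns of $X_0$ be a basis of a norming subspace $E$ of dimension $d$. We claim that
$$
\text{the upper }d\times d\text{ block of }GX_0\text{ is nonsingular for every }G\in\mathcal S. \tag{5}
$$
Otherwise some unit row $\ell=(\ell_1,0)$ satisfies $\ell GX_0=0$. For small $\epsilon>0$, the matrix $g'=g+\epsilon\ell^T\ell$ belongs to $\mathcal S$, and $(\rho+\epsilon)^{-k}g'^k\to\ell^T\ell$. Since $\ell G\ne0$, it follows that $\|(g'^kG)|_E\|/\|g'^kG\|\to0$. This contradicts the norming property.

By (5) with $G=I$, we may take $X_0=\begin{bmatrix}I\\L_0\end{bmatrix}$. By (5) again, for all $t$,
$$
\Phi(t,0)X_0=\begin{bmatrix}I\\L(t)\end{bmatrix}Y(t)
$$
with $Y(t)$ nonsingular. Differentiation shows that $L$ and $R=YY^T$ solve (3), so the solution exists as long as the data do.

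The square root in (4) is the Frobenius norm of $\Phi(t,0)X_0$. Since $E$ is norming, it lies between two fixed positive multiples of $\|\Phi(t,0)\|$. Finally,
$$
|\xi(t)-\hat\xi(t)|\le\|\Phi(t,0)\|\,|\xi(0)-\xi_c|+r(t).
$$
A sufficiently large $\kappa_0$ gives the enclosure, and the bound on $w$ follows. ∎

Assumption 1 was used here only for the term $r$.

### 3.4 Proof of Item (ii) of Theorem 1

**Lemma 3.** *If $f:[-1,1]^N\to Z$ is continuous and $\dim Z<N$, then $f$ takes the same value at two points on opposite faces.*

*Proof.* Otherwise opposite faces have disjoint compact images. The image of the cube then has a finite open cover in which no member meets the images of two opposite faces. This cover has a refinement of multiplicity at most $N$. Its preimage contradicts Lebesgue's covering theorem [17], which states that a finite open cover of the $N$-cube with no member meeting two opposite faces has multiplicity at least $N+1$. ∎

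**Proposition 1.** *Let Assumptions 2 and 3 hold, and suppose that Assumption 1 holds or $H\equiv0$. There are $\chi\in\mathbb R$ and $\eta>0$, depending only on $F$, with the following property. Every framer of order less than $N$ admits a bounded plant trajectory, with bounded inputs, along which*
$$
\|\Phi(t,s)\|\le ce^{\chi(t-s)}\qquad(t\ge s), \tag{6}
$$
*and*
$$
\limsup_{t\to\infty}w(t)>0\quad\text{or}\quad\limsup_{t\to\infty}\frac{\ln w(t)}t\ge\chi+\eta . \tag{7}
$$

Item (ii) follows with $\eta_0=\min\{\eta,\lambda\}$, by (6) and Assumption 1.

*Proof.* **Step 1: the available experiments.** Let $\xi_r$ be a fixed $C^1$ path that goes from $\xi_c$ to $0$ on $[0,1]$ and then stays at $0$. Given a $C^1$ path $y$ and a continuous signal $\varphi$, set $u=0$ and
$$
v_1=\dot y-H(y)\xi_r-\beta_1(y,0),\qquad v_2=\dot\xi_r-F(y)\xi_r-\beta_2(y,0)+\varphi .
$$
For any solution of
$$
\dot e=F(y)e+\varphi, \tag{8}
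$$
the pair $(y,\xi_r+e)$ solves (2) with $\delta_1=-H(y)e$ and $\delta_2=0$. The data do not depend on which solution $e$ is taken.

We will use only $|e(0)|\le\epsilon$ and $|\varphi|\le c\epsilon$, where $c$ depends only on $F$. For small $\epsilon$, all these trajectories are admissible. Indeed, they start in the initial box, and either $H\equiv0$ or Assumption 1 gives $|\delta_1|\le c\epsilon\le\Delta_0$. Fix such an $\epsilon$.

On $[0,1]$, take $\varphi=0$ and bring $y$ to rest at $0$. Afterwards, use the loops that realize matrices $\rho G$ near the matrix $g$ of Lemma 2. They have a common duration $T$. Fix a continuous function $\psi$ on $[0,T]$ that vanishes at the ends and has integral one. In the time of the loop, the choice $\varphi(t)=\psi(t)\Phi(t,T)b$ makes (8) act as
$$
e\mapsto\rho Ge+b .
$$
Call this data segment the *block* $(G,b)$. It depends continuously on $(G,b)$, and the data at its two ends do not depend on $(G,b)$.

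**Step 2: the matrices of one round.** Let $\pi=(P,K)$, where $P$ is symmetric $d\times d$ and $K$ is $(m-d)\times d$. Let $J$ be $d\times(m-d)$. The entries of $P,K,J$ range over $[-\sigma,\sigma]$. Put $D(\pi,J)=I+P+JK$ and
$$
G_0=\begin{bmatrix}I&0\\0&\Gamma\end{bmatrix},\quad
G_1(\pi)=\begin{bmatrix}I+P&0\\K&\Gamma\end{bmatrix},\quad
G_2(J)=\begin{bmatrix}I&J\\0&\Gamma\end{bmatrix},\quad
G_3(D)=\begin{bmatrix}D^{-1}&0\\0&\Gamma\end{bmatrix}.
$$
Fix $\sigma$ so small that, for all parameter values $\pi,\tilde\pi,J$ and with $D=D(\pi,J)$, these four matrices are available as blocks, $I+P$ is positive definite, and
$$
\det D>0,\qquad\|K\|\le1,\qquad\|D^{-1}J\|\le1,\qquad\|D(\tilde\pi,J)^{-1}D\|\le2 .
$$

We claim that there is $\zeta>0$ with the following property. Any two points on opposite faces of the cube of parameters $\pi$ can be labeled $\pi,\pi'$ so that
$$
\det D(\bar\pi,J)\ge e^{4d\zeta}\det D(\pi,J) \tag{9}
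$$
for some $J$ and some $\bar\pi\in\{\pi',(\pi+\pi')/2\}$.

To see this, divide the largest of the determinants at $\pi$, $\pi'$ and their midpoint by the smaller of those at $\pi$ and $\pi'$. Maximize over $J$. The result is continuous in $(\pi,\pi')$, and it exceeds one whenever $\pi\ne\pi'$:

- If $P\ne P'$, take $J=0$ and use the strict concavity of $\ln\det$ on positive definite matrices.
- If $P=P'$ and $K\ne K'$, the difference of the two determinants has the derivative $J\mapsto\det(I+P)\operatorname{tr}\big((I+P)^{-1}J(K-K')\big)$ at $J=0$. This is nonzero, so the determinants differ for some small $J$.

Compactness proves the claim.

Choose an integer $a$ so large that $\gamma=\|\Gamma\|^a$ satisfies
$$
\gamma\le\tfrac1{32},\qquad1+\gamma\le e^\zeta,\qquad1-16\gamma\ge e^{-\zeta}.
$$
If $d=m$, the matrices $K,J,\Gamma$ are absent and we take $a=\gamma=0$. For fixed $\pi$ and $J$, with $D=D(\pi,J)$, define
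$$
W(\tilde\pi)=G_0^aG_3(D)G_2(J)G_1(\tilde\pi)=
\begin{bmatrix}D^{-1}D(\tilde\pi,J)&D^{-1}J\Gamma\\ \Gamma^{a+2}\tilde K&\Gamma^{a+3}\end{bmatrix}. \tag{10}
$$
This matrix is affine in $\tilde\pi=(\tilde P,\tilde K)$. Its upper right block has norm at most $1$, and its two lower blocks have norm at most $\gamma$. None of these constants depends on the framer.

**Step 3: constructing the trajectory.** The trajectory starts from $e(0)=0$ and proceeds in rounds of duration $\tau=(a+3)T$. Round $k$ ends at $t_k=1+k\tau$. Each round starts with $e=0$.

At the start of a round, consider the framer state that would be reached after the block $(G_1(\pi),b)$, where $b\in[-\epsilon,\epsilon]^m$. It is a continuous function on a cube of dimension
$$
\frac{d(d+1)}2+d(m-d)+m=N .
$$
By Lemma 3, two points $(\pi,b)$ and $(\pi',b')$ on opposite faces lead to the same state. There are two cases.

*Type A: the faces belong to a coordinate of $b$.* The two blocks end at $\xi=b$ and $\xi=b'$ with the same frames. Hence $w\ge c\epsilon$ at that time. Put $J=0$, redefine $(\pi',b')=(\pi,b)$, and set $\bar\pi=\pi$.

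*Type B: the faces belong to a coordinate of $\pi$.* Label the two points and choose $J$ and $\bar\pi$ as in (9).

In either case, the round consists of the blocks
$$
(G_1(\pi),b),\qquad(G_2(J),-\rho G_2(J)b),\qquad(G_3(D(\pi,J)),0),
$$
followed by $a$ copies of $(G_0,0)$. The second block returns $e$ to zero. The trajectory and its inputs are therefore bounded.

Attach the index $k$ to the objects of round $k$. The transition matrix of that round is $\rho^{a+3}W_k(\pi_k)$, and the upper left block of $W_k(\pi_k)$ is $I$. Thus $W_k(\pi_k)$ has norm at most $1+\gamma\le e^\zeta$ for the vector norm $|x_1|+|x_2|$. Since $F$ is bounded, (6) holds with
$$
\chi=\frac{(a+3)\ln\rho+\zeta}{\tau}.
$$
If infinitely many rounds have type A, the first alternative in (7) holds. Assume from now on that only finitely many do.

**Step 4: splicing.** In any subset of the first $k$ rounds, replace the first block $(G_1(\pi_j),b_j)$ by $(G_1(\pi'_j),b'_j)$, and leave all other blocks unchanged. By induction on the rounds, all the resulting data lead to the same framer state at $t_k$. They therefore give the same frames at $t_k$.

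By Step 1, each of these data is compatible with every initial value $|e(0)|\le\epsilon$. The common frames thus contain a translate of the image of this ball under each spliced transition matrix. Consequently,
$$
w(t_k)\ge c\,\rho^{(a+3)k}\max_{\tilde\pi_j\in\{\pi_j,\pi_j'\}}\|W_k(\tilde\pi_k)\cdots W_1(\tilde\pi_1)\|
\ge c\,\rho^{(a+3)k}\|W_k(\bar\pi_k)\cdots W_1(\bar\pi_1)\|. \tag{11}
$$
The last inequality holds because each $W_j$ is affine, so the last product is a convex combination of the spliced products.

**Step 5: growth of the averaged product.** Write the upper block row of $W_j(\bar\pi_j)$ as $[\bar D\ \ B]$. Then $\|\bar D^{-1}\|\le2$ and $\|B\|\le1$. For $\|L\|\le8\gamma$, the smallest singular value of $\bar D+BL$ is at least $1/4$. By (10),
$$
W_j(\bar\pi_j)\begin{bmatrix}I\\L\end{bmatrix}=\begin{bmatrix}I\\L^+\end{bmatrix}(\bar D+BL),\qquad\|L^+\|\le4(\gamma+\gamma\|L\|)\le8\gamma .
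$$
Moreover,
$$
\det(\bar D+BL)\ge(1-16\gamma)^d\det\bar D\ge e^{-d\zeta}\det\bar D .
$$
By (9), $\det\bar D\ge e^{4d\zeta}$ in rounds of type B. In the finitely many other rounds, $\bar D=I$.

Starting from $L=0$, we conclude that the upper left block of the last product in (11) has determinant at least $ce^{3d\zeta k}$. Its norm is therefore at least $ce^{3\zeta k}$. Substitution in (11) gives the second alternative in (7), with $\eta=2\zeta/\tau$. ∎

## 4 The Metzler and Stability Assumptions

The Metzler condition says that $e^{tF(\omega)}$ preserves the nonnegative orthant. Up to the choice of the cone, this property is necessary for a rate-optimal observer of the usual size.

**Corollary 1.** *Under Assumptions 1–3, a rate-optimal framer of order $2m$ exists if and only if there is a proper cone $\mathcal K$ with $e^{tF(\omega)}\mathcal K\subset\mathcal K$ for all $t\ge0$ and $\omega\in\mathbb R^p$. If there is no such cone, the conclusion of Theorem 1(ii) holds for every framer of order less than $3m-1$.*

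*Proof.* The number (1) increases strictly with $d$. It equals $2m$ for $d=1$ and $3m-1$ for $d=2$. It suffices to show that $d=1$ is equivalent to the existence of $\mathcal K$.

Suppose that $\mathcal K$ exists. By approximation with piecewise constant signals, it is invariant under $\mathcal S$. For a suitable interior vector $x$, the unit ball lies in $(x-\mathcal K)\cap(-x+\mathcal K)$. Its image under $G\in\mathcal S$ then lies in $(Gx-\mathcal K)\cap(-Gx+\mathcal K)$. Since $\mathcal K$ is closed and pointed, this set has radius at most $c|Gx|$. Thus $x$ spans a norming line.

Conversely, let $x$ span a norming line. By (5), the first coordinate of $\Phi_\omega(t,0)x$ never vanishes. By continuity in $t$, it has the same sign for all $\omega$ and $t$. The closed convex cone $\mathcal K$ generated by $\mathcal Sx$ is therefore invariant and lies in a half-space. It has nonempty interior because $\mathcal S$ does. The subspace $\mathcal K\cap(-\mathcal K)$ is not the whole space and is invariant under an open set of matrices, so it is zero. ∎

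When Assumption 1 is dropped, the loss of rate can become a loss of convergence. The same number $N$ then decides whether an interval observer exists.

**Theorem 2.** *Let $H\equiv0$ and $\Delta_2\equiv0$, and let $F$ satisfy Assumption 2. There is a nonempty open interval of numbers $\theta$ for which the plant (2), with $F$ replaced by $F+\theta I$, has the following property. The minimal order of a framer such that $w(t)\to0$ along every trajectory with uniformly exponentially stable $\Phi$ is exactly $N$.*

*Proof.* The shift multiplies transition matrices by positive scalars. It changes neither $d$ nor Assumption 2. By Section 3.3, system (3)–(4) with $r=0$ is a framer with $w(t)\le c\|\Phi(t,0)\|$, which gives sufficiency.

In the proof of Proposition 1, the shift replaces $\rho$ by $\rho e^{\theta T}$ and leaves $\Gamma,\sigma,\zeta,a$ unchanged. Thus $\chi$ becomes $\chi+\theta$, while $\eta$ is unchanged. For $-\chi-\eta<\theta<-\chi$, inequality (6) gives uniform exponential stability and (7) excludes $w(t)\to0$. ∎

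## 5 Examples

Both examples are taken under Assumption 3.

**A sharp Metzler threshold.** Let $p=1$, $m=2$, and
$$
F(y)=\begin{bmatrix}-3+\cos y&1\\ \vartheta+\sin y&-3\end{bmatrix},\qquad0\le\vartheta\le2 .
$$
The symmetric part is uniformly negative definite, so Assumption 1 holds. Differences of values of $F$ span the matrix units $E_{11}$ and $E_{21}$. The brackets $[E_{11},F]$ and $[E_{12},E_{21}]$ supply the remaining directions, so Assumption 2 holds.

For $\vartheta\ge1$, the matrix is Metzler, and the minimal order is four. For $\vartheta<1$, the matrix $F(-\pi/2)$ has nonreal eigenvalues, so no proper cone is invariant. The minimal order is then five. No continuous design with four states is rate-optimal, however slightly the Metzler condition is violated.

**Every index occurs.** Fix $1\le k\le m$ and put $F_0=\operatorname{diag}(-I_k,-3I_{m-k})$. Suppose that $\sup_\omega\|F(\omega)-F_0\|<1/2$ and that $F_0$ is an interior point of the convex hull of $F(\mathbb R^p)$. These conditions are open, can be met with $p=1$, and imply Assumptions 1 and 2. We show that $d=k$.

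For $d\le k$, use a quadratic cone as in [12]. The form $|x_1|^2-|x_2|^2$, with $x_1\in\mathbb R^k$, is nondecreasing along $\dot x=(F+2I)x$. Put $\Psi=e^{2t}\Phi_\omega(t,0)$ and $E=\mathbb R^k\times\{0\}$. Then $\|\Psi|_E\|\ge1$. On the subspace $\Psi^{-1}(E^\perp)$ we have $|x_1|\le|x_2|$ and $|\Psi x|\le|x_2|$. Splitting a vector along this subspace and $E$ gives $\|\Psi\|\le2\|\Psi|_E\|+1\le3\|\Psi|_E\|$. Hence $E$ is norming.

For $d\ge k$, let $E$ have dimension less than $k$. Choose a unit row $\ell=(\ell_1,0)$ that annihilates $E$. For small $\epsilon>0$, the matrix $B=F_0+\epsilon\ell^T\ell$ lies in the convex hull of $F(\mathbb R^p)$. By the Lie product formula, $e^{tB}$ lies in the closure of $\mathcal S$. Since $e^{tB}/\|e^{tB}\|\to\ell^T\ell$, the subspace $E$ is not norming.

For $m=4$, for instance, each of the minimal orders $8$, $11$, $13$ and $14$ occurs on an open set of plants.

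## 6 Conclusions

Under Assumptions 1–3, the memory needed to shrink guaranteed intervals at the optimal rate is determined by one integer attached to the plant. Pairs of frames are minimal for monotone plants, full ellipsoids are minimal when $d=m$, and ellipsoids of rank $d$ are minimal in between. No continuous nonlinear mechanism reduces these orders without an exponential loss.

Two situations are not covered by the lower bound. One is that of nongeneric plants, such as those with constant $F$, for which a transition matrix can be computed in advance. The other is that of disturbance-free measured equations with $H\not\equiv0$, where output injection can improve on the rate of $\Phi$.
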